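# Learning a continuous-time Markov chain for metric temporal logic can take busy beaver many samples

Claude

*Autonomous unpublished manuscript*

**Abstract** Mao et al. (2016) proved that a deterministic continuous-time Markov chain learned with ALERGIA gives asymptotically correct probabilities for timed properties with one temporal operator. They noted that the necessary sample size depends on the property. We determine this dependence when operators may be nested, that is, for metric temporal logic (MTL) in its continuous semantics, with singular and unbounded intervals allowed. Convergence extends to every MTL formula, at rate $N^{-1/2}$. Moreover, $B(O(k))$ samples suffice for all formulas of length $k$ at once, where $B$ is the busy beaver function. This is optimal up to the constant in $O(k)$. Suppose that the chain has a non-absorbing recurrent state with a label of its own. Then for every learner, almost every value of that state's exit rate, and all large $k$, a sample of size $B(k)$ leaves a constant expected error on some formula of length $O(k)$. The bound holds already for two states, and for learners that have unlimited computing power and know all other parameters.

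**Keywords** Probabilistic model checking · Automata learning · Metric temporal logic · Sample complexity

## 1 Introduction

A model checker needs a model, and for many systems the only source of one is a log of observed executions. State-merging algorithms such as ALERGIA (Carrasco and Oncina 1994) turn such a log into a finite probabilistic automaton. When the log has time stamps, the result is a continuous-time Markov chain (Sen et al. 2004). The attraction of this approach is that one learned model can answer many queries.

Mao et al. (2016) showed that the answers are correct in the limit. For timed systems, their Theorem 2 covers the logic sub-CSL, in which a formula has at most one temporal operator. They point out that the guarantee holds for each formula separately. This leaves two questions. Does convergence survive when timed operators are nested? If so, how quickly may the queries grow as more data become available?

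In this paper we answer both. Convergence survives, at the usual parametric rate for each formula. However, even for a two-state chain with one unknown rate, the length of the formulas that can be answered reliably grows more slowly than every computable, non-decreasing, unbounded function of the sample size, for almost every value of that rate. The obstacle is lack of information in the data. The probability of a short formula can reveal a very remote binary digit of a simple function of the rate.

### 1.1 Related work

Convergence is not uniform over all of linear-time temporal logic (LTL). Mao et al. (2016) show this with formulas that count heads in a long sequence of coin tosses. Related impossibility results are due to Jaeger et al. (2014), Daca et al. (2016) and Bazille et al. (2020). For LTL the sample size is nevertheless at most doubly exponential in the length of the formula. This follows by applying the perturbation bound of Chatterjee (2012) to the product of the chain with a deterministic parity automaton.

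MTL was introduced by Koymans (1990). Over bounded time, Chen et al. (2011) approximate the probability that a continuous-time Markov chain satisfies an MTL formula. Bortolussi et al. (2016) prove that the probabilities of time-bounded interval formulas depend smoothly on the parameters. Our upper bounds reduce unbounded formulas to bounded ones. As in Courcoubetis and Yannakakis (1995), we treat subformulas from the inside out and identify the states from which an event has probability zero.

Singular intervals make MTL undecidable, because they can copy a machine configuration from one time unit to the next (Alur et al. 1996). Henzinger and Raskin (2000) showed that such encodings can tolerate small perturbations of the timing. Our construction uses both ideas. Fu et al. (2018) prove undecidability for probabilistic timed automata against nondeterministic timed specifications. Results of this kind limit algorithms, but say nothing about the data needed by a learner with unlimited computing power. For that purpose we attach to the encoded computation a sequence of coins that are exactly independent of it, and whose bias depends on the unknown rate. We know of no earlier convergence theorem for unbounded MTL in the continuous semantics, and of no earlier non-computable lower bound on its sample complexity.

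### 1.2 Contribution and outline

Section 2 contains the definitions. Section 3 extends Theorem 2 of Mao et al. to MTL (Theorem 1) and gives a sample size that suffices for all formulas of a given length (Theorem 2). Section 4 considers chains with a non-absorbing recurrent state that has its own label. It presents formulas that read digits (Theorem 3) and derives the matching lower bound for almost every exit rate (Theorem 4). Section 5 concludes. The construction behind Theorem 3 does not involve learning and is given in the Appendix.

## 2 Preliminaries

### 2.1 Stochastic system models

**Definition 1 (DCTMC)** A *deterministic labeled continuous-time Markov chain* is a tuple $\mathcal M=\langle Q,\Sigma,q^s,\delta,R,L\rangle$. Here $Q$ is a finite set of states, $\Sigma$ a finite alphabet, $q^s$ the start state, $\delta$ a stochastic matrix on $Q$, $R:Q\to\mathbb R_{>0}$ the exit rate function, and $L:Q\to\Sigma$ the labeling. Distinct successors of a state have distinct labels.

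The chain waits in $q$ for an exponential time of rate $R(q)$ and then moves according to $\delta(q,\cdot)$. We call the delay together with the move a *step*. All states are assumed reachable. A state is *absorbing* if $\delta(q,q)=1$. We view a path $\rho$ as a right-continuous function of time.

The *structure* of $\mathcal M$ consists of $Q,\Sigma,q^s,L$ and the support of $\delta$. Given a structure, a *parameter* is a pair $\theta=(\delta,R)$ with that support. We write $P_{\theta,q}$ for the law of the path started in $q$, omit $q$ when $q=q^s$, and compare parameters in the maximum norm. Let $\Theta_k$ be the compact set of parameters with all rates in $[1/k,k]$ and all non-zero transition probabilities at least $1/k$. On any bounded time interval, the laws given by two parameters of the same structure are mutually absolutely continuous.

### 2.2 Specification language

**Definition 2 (MTL)** Formulas are given by
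$$\varphi::=\mathit{true}\mid a\mid\neg\varphi\mid\varphi\wedge\varphi\mid\varphi\,\mathsf U_I\,\varphi ,$$
where $a\in\Sigma$ and $I\subseteq[0,\infty)$ is an interval with endpoints in $\mathbb Q\cup\{\infty\}$. On a path $\rho$, the atom $a$ holds at time $t$ if $L(\rho(t))=a$. The formula $\psi_1\mathsf U_I\psi_2$ holds at $t$ if there is a *witness* $t'\in t+I$ such that $\psi_2$ holds at $t'$ and $\psi_1$ holds throughout $[t,t')$.

This is the usual continuous semantics. For unnested formulas, and so for sub-CSL, it is the path semantics of Baier et al. (2003). We use the abbreviations $\Diamond_I\psi=\mathit{true}\,\mathsf U_I\psi$, $\Box_I\psi=\neg\Diamond_I\neg\psi$ and $\Diamond_c=\Diamond_{[c,c]}$, and omit $I=[0,\infty)$.

We write $P_{\mathcal M}(\varphi)$ or $P_\theta(\varphi)$ for the probability that $\varphi$ holds at time 0. See Ikeda et al. (2023) for measurability. The *length* $|\varphi|$ is the number of symbols, with constants written as fractions in binary. A formula is *bounded* if all its intervals are. Its truth at time 0 then depends only on the path up to a computable time, its *horizon*.

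### 2.3 Learners and sample sizes

Data are generated by *geometric sampling*: they are independent timed strings, each cut off after an independent, geometrically distributed number of steps.

**Definition 3 (Learner)** A *learner* assigns to the first $N$ strings and to each formula $\varphi$ an estimate $A_N(\varphi)\in[0,1]$. The assignment must be measurable. It may be randomized and need not be computable.

This covers statistical model checking as well as checking a learned model. For the latter, let $\mathcal M/{\sim}$ be obtained by identifying states that generate the same law on timed strings, and let $\theta$ be its parameter.

**Definition 4** Learned models $\mathcal M_N$ are *root-$N$ consistent* if, with probability tending to 1, they have the structure of $\mathcal M/{\sim}$, and their parameters satisfy $\|\theta_N-\theta\|=O_P(N^{-1/2})$.

ALERGIA is an example. By Theorem 1 of Mao et al. (2016), there are significance levels $\epsilon_N\in[1/N,1/\sqrt N]$ for which it returns the structure of $\mathcal M/{\sim}$ with probability tending to 1. In that event its parameters are the empirical transition frequencies and the reciprocals of the empirical mean delays. These are ratios of sums of $N$ independent, identically distributed variables of finite variance, which gives the rate.

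**Definition 5 (Busy beaver function)** Fix an optimal universal machine with binary programs and natural numbers as outputs (Li and Vitányi 2008). Then $B(k)$ is the largest output of a halting program of length at most $k$.

This is the program-length version of the function of Radó (1962). By optimality, for every partial computable $f$ on binary strings there is a $c$ such that each value $f(z)$ has a program of length at most $|z|+c$. In particular, $B$ eventually exceeds every computable function.

## 3 Consistency and convergence analysis

Throughout this section a structure is fixed. We begin with a standard coupling estimate.

**Lemma 1** *(a) Let $\theta,\theta'\in\Theta_k$, let $\sigma$ be a stopping time, and let the event $E$ be determined by the path on $[0,\sigma]$. Then, from any start state,*
$$|P_\theta(E)-P_{\theta'}(E)|\le (k+|Q|)\,(1+k\,\mathbb E_\theta\sigma)\,\|\theta-\theta'\|.$$
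*(b) Suppose two chains differ only in one exit rate, with values $x$ and $x'$. Then their samples of $N$ strings are within total variation distance $N\ell\,|x-x'|/\max(x,x')$, where $\ell$ is the mean number of steps in a string.*

*Proof* For $x\le x'$, both exponential densities dominate $xe^{-x't}$, so their total variation distance is at most $1-x/x'$. In (a), one step of the two chains can therefore be coupled with failure probability at most $(k+|Q|)\|\theta-\theta'\|$. Couple step by step until the first failure. Only steps that begin by time $\sigma$ matter, and their expected number is at most $1+k\mathbb E_\theta\sigma$. Part (b) follows in the same way. □

We next enclose each formula $\varphi$ between bounded formulas $\varphi^-_m$ and $\varphi^+_m$, for $m\ge1$. These may use sets of states as atoms. The definition depends on a choice of a set $D_\psi\subseteq Q$ for each subformula $\psi=\alpha\,\mathsf U_I\,\beta$ with $I$ unbounded.

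Atoms and $\mathit{true}$ are unchanged, and $(\neg\alpha)^\pm_m=\neg\alpha^\mp_m$. For conjunctions and bounded untils the operation is applied to both arguments. For $\psi$ as above, put
$$\psi^-_m=\alpha^-_m\,\mathsf U_{I\cap[0,m]}\,\beta^-_m,$$
$$\psi^+_m=\big(\alpha^+_m\,\mathsf U_{I\cap[0,m]}\,(\beta^+_m\wedge\neg D_\psi)\big)\ \vee\ \Box_{[0,m]}(\alpha^+_m\wedge\neg D_\psi).$$
Both $\varphi^\pm_m$ have horizon at most $T(m)=|\varphi|(m+b)$, where $b$ is the least natural number that bounds the finite endpoints in $\varphi$.

**Lemma 2** *The sets $D_\psi$ can be chosen, independently of the parameter, so that the following hold.*

*(a) For all $\theta$ and $q$, $P_{\theta,q}$-almost surely, $\varphi^-_m$ implies $\varphi$ and $\varphi$ implies $\varphi^+_m$, at all times and for all $m$.*

*(b) For each $k$, the quantity*
$$e_\varphi(m)=\sup_{\theta\in\Theta_k,\ q\in Q}P_{\theta,q}\big(\varphi^-_m\text{ and }\varphi^+_m\text{ differ at some time in }[0,1]\big)$$
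*tends to 0 exponentially fast in $m$.*

*Proof* We use induction on $\varphi$. By the Markov property at integer times, the probability of a difference somewhere in $[0,n]$ is at most $n\,e_\varphi(m)$. This settles Boolean operators and bounded untils. It remains to treat $\psi=\alpha\,\mathsf U_I\,\beta$ with $I$ unbounded.

Call $q$ *live* if $P_{\theta,q}(\Diamond_{[0,m]}\beta^-_m)>0$ for some $m$, and *dead* otherwise. By absolute continuity, this does not depend on $\theta$. The induction hypothesis gives
$$P_{\theta,q}(\Diamond_{[0,m]}\beta)-m\,e_\beta(m)\ \le\ P_{\theta,q}(\Diamond_{[0,m]}\beta^-_m)\ \le\ P_{\theta,q}(\Diamond\beta)$$
for $\theta\in\Theta_k$. Hence, for every $\theta$, the state $q$ is dead exactly when $P_{\theta,q}(\Diamond\beta)=0$. Let $D_\psi$ be the set of dead states. Successors of dead states are dead, and almost surely $\beta$ never holds while the path is in a dead state.

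For (a), clearly $\psi^-_m$ implies $\psi$. Suppose $\psi$ holds at $t$ with witness $t'$. The state at $t'$ is live, and so are all earlier states. If $t'-t\le m$, the first disjunct of $\psi^+_m$ holds at $t$. Otherwise the second one does.

For (b), consider two events:

1. On $[0,m]$, $\alpha^-_m$ agrees with $\alpha^+_m$ and $\beta^-_m$ agrees with $\beta^+_m$.
2. At some time $u\in(1+\inf I,\,m]$, either $\beta$ holds or the state is dead.

Assume both, and let $\psi^+_m$ hold at some $t\le1$. If its first disjunct has a witness $t'\le u$, then $t'$ is also a witness for $\psi^-_m$. Otherwise $\alpha^+_m$ holds on $[t,u]$ and the state at $u$ is live. Then $\beta$ holds at $u$, and $u$ is a witness for $\psi^-_m$. Together with (a), this shows that $\psi^-_m$ and $\psi^+_m$ agree on $[0,1]$.

The first event fails with probability at most $m(e_\alpha(m)+e_\beta(m))$. For the second, choose for each live $q$ a formula $\Diamond_{[0,m_q]}\beta^-_{m_q}$ of positive probability from $q$. By Lemma 1 and compactness, these probabilities are at least some $c>0$ on $\Theta_k$. Let $T_0$ bound the horizons of these formulas and the numbers $m_q$. The interval $(1+\inf I,m]$ contains $m/T_0-O(1)$ consecutive windows of length $T_0$. At the start of each window, either the state is dead, or its chosen formula holds with conditional probability at least $c$. The outcome is decided within the window, and success implies that $\beta$ holds there. So the second event fails with probability at most $(1-c)^{m/T_0-O(1)}$. □

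**Theorem 1** *For every MTL formula $\varphi$, the map $\theta\mapsto P_\theta(\varphi)$ is Lipschitz on each $\Theta_k$. Hence, if $\mathcal M$ is a DCTMC and $\mathcal M_N$ is root-$N$ consistent, then*
$$|P_{\mathcal M_N}(\varphi)-P_{\mathcal M}(\varphi)|=O_P(N^{-1/2}).$$

*Proof* Let $m^*$ be the least $m$ for which $\varphi^-_m$ and $\varphi^+_m$ agree at time 0. Then $\sigma=T(m^*)$ is a stopping time. By Lemma 2(b), its expectation is bounded on $\Theta_k$. By Lemma 2(a), under every parameter, $\varphi$ almost surely has the truth value of $\varphi^-_{m^*}$ at time 0. That value is determined by the path on $[0,\sigma]$, so Lemma 1(a) applies. For the second claim use the structure of $\mathcal M/{\sim}$, which gives every formula the same probability as $\mathcal M$. □

The proof gives no way to compute the Lipschitz constant, since it gives no way to find the dead states. However, they can be described with $|Q|$ bits per subformula. This leads to the following bound.

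**Theorem 2** *For every DCTMC $\mathcal M$ there is a constant $C_{\mathcal M}$ with the following property. If $\mathcal M_N$ is root-$N$ consistent and $N_k\ge B(C_{\mathcal M}k)$, then*
$$\max_{|\varphi|\le k}\,|P_{\mathcal M_{N_k}}(\varphi)-P_{\mathcal M}(\varphi)|\longrightarrow0\quad\text{in probability as }k\to\infty .$$

*Proof* We work with the structure of $\mathcal M/{\sim}$, and take $k$ so large that its parameter lies in $\Theta_k$.

The probability of a bounded formula under a rational parameter can be computed to any precision (cf. Chen et al. 2011). Indeed, fix the sequence of states visited up to the horizon. The jump times for which the formula holds are definable in linear real arithmetic, so they form a computable finite union of rational polyhedra. The integral of the path density over this set is computable, and a Poisson tail bound disposes of long sequences.

Put $\Delta_m(\theta)=P_\theta(\varphi^+_m)-P_\theta(\varphi^-_m)$. By Lemma 1, both terms are Lipschitz on the rational polytope $\Theta_k$, with the known constant
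$$K_m=(k+|Q|)(1+kT(m)).$$
Thus $\max_{\Theta_k}\Delta_m$ can be computed to any precision from $k$, $m$, $\varphi$ and the sets $D_\psi$.

Consider the algorithm that receives $k$, a formula $\varphi$ with $|\varphi|\le k$, and the sets $D_\psi$. It searches in parallel for an $m$ with $\max_{\Theta_k}\Delta_m<1/k$, and outputs $(kK_m)^4$. Given the sets of Lemma 2, it halts. Its input has $O(k)$ bits, with a constant that depends only on the structure. Hence there is a $C_{\mathcal M}$ such that every $\varphi$ with $|\varphi|\le k$ has an $m$ satisfying
$$\max_{\Theta_k}\Delta_m<1/k\qquad\text{and}\qquad (kK_m)^4\le B(C_{\mathcal M}k).$$

With probability tending to 1, the model $\mathcal M_{N_k}$ has the correct structure, and its parameter $\theta'$ lies in $\Theta_k$ within distance $N_k^{-1/4}$ of the true parameter $\theta$. In that event $K_m\|\theta'-\theta\|\le1/k$ for all these formulas at once. Therefore
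$$P_{\theta'}(\varphi)\le P_{\theta'}(\varphi^+_m)\le P_\theta(\varphi^+_m)+1/k\le P_\theta(\varphi)+2/k .$$
The reverse inequality follows in the same way from $\varphi^-_m$. □

For some chains the length of the formula is irrelevant.

**Proposition 1** *If the label of $\mathcal M$ is almost surely eventually constant and $\mathcal M_N$ is root-$N$ consistent, then $\sup_\varphi|P_{\mathcal M_N}(\varphi)-P_{\mathcal M}(\varphi)|=O_P(N^{-1/2})$, where $\varphi$ ranges over all of MTL.*

*Proof* Each bottom strongly connected component of $\mathcal M/{\sim}$ carries a single label. The path up to its entry into such a component therefore decides every formula. The entry time has finite mean, and Lemma 1(a) applies. □

## 4 A matching lower bound

**Definition 6** A state $q$ is a *visible recurrent state* if it is recurrent, is not absorbing, and is the only state with label $L(q)$. We then write $\mathcal M[x]$ for $\mathcal M$ with $R(q)$ replaced by $x>0$, and $r>0$ for the probability of reaching $q$. We also put
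$$\mu=x\,(1-\delta(q,q)),\qquad h=\log_2(1+e^{\mu}).$$

The number $r$ does not depend on $x$. The map $x\mapsto h$ is a diffeomorphism from $(0,\infty)$ onto $(1,\infty)$.

*Example 1* Consider a component that alternates between two states labeled *up* and *down*. It fails at an unknown rate $x$ and is repaired at rate 1. The state *up* is visible and recurrent, with $r=1$ and $h=\log_2(1+e^x)$.

If all states of a chain have different labels, then either Proposition 1 applies or there is a visible recurrent state.

Write $\mathrm{bit}_n(h)=\lfloor2^nh\rfloor\bmod2$. The following theorem is proved in the Appendix.

**Theorem 3** *There is an absolute constant $c_0$ such that from each program $\pi$ one can compute MTL formulas $\chi_\pi$ and $\varphi_\pi$ over one atom $a$, of length at most $c_0(|\pi|+1)$, with the following properties. Let $\mathcal M$ have a visible recurrent state with label $a$, and let $x>0$.*

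*(a) $P_{\mathcal M[x]}(\chi_\pi)$ equals $r$ if $\pi$ halts, and 0 otherwise.*

*(b) Suppose $\pi$ outputs $n\ge h+1$, and $2^nh$ has distance more than $n2^{-n}$ from the integers. Then*
$$|P_{\mathcal M[x]}(\varphi_\pi)-r\,\mathrm{bit}_n(h)|\le2^{1-n}.$$

Thus the length of a formula that reads digit $n$ is governed by the shortest program for $n$. By Lemma 1(b), a sample of size $N$ says almost nothing about digits far beyond position $\log_2N$. We now combine these facts.

**Theorem 4** *There is an absolute constant $C$ with the following property. Let $\mathcal M$ have a visible recurrent state, let $A$ be any learner, and let $N_k\le B(k)$. Then for Lebesgue almost every $x>0$,*
$$\liminf_{k\to\infty}\ \max_{|\varphi|\le Ck}\ \mathbb E_x\big|A_{N_k}(\varphi)-P_{\mathcal M[x]}(\varphi)\big|\ \ge\ r/2,$$
*where $\mathbb E_x$ refers to data sampled from $\mathcal M[x]$.*

*Proof* Write $\varphi_n$ for $\varphi_\pi$, where $\pi$ is a shortest program with output $n$. Let $J_k=\{B(k)+1,\dots,B(k)+k\}$. For large $k$, every $n\in J_k$ has a program of length at most $2k$. Hence $|\varphi_n|\le Ck$ with $C=3c_0$.

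In any unit interval, the values of $h$ that violate the distance condition of Theorem 3(b) have measure at most $2n2^{-n}$. By the Borel–Cantelli lemma, for almost every $x$,
$$P_{\mathcal M[x]}(\varphi_n)-r\,\mathrm{bit}_n(h)\longrightarrow0\qquad(n\to\infty).\tag{1}$$

Now draw $h$ uniformly from an interval $[h_0,h_1)$ with dyadic endpoints and $h_0>1$, and sample the data from the corresponding chain. Put
$$Y_k=\frac1k\sum_{n\in J_k}\big|A_{N_k}(\varphi_n)-r\,\mathrm{bit}_n(h)\big| .$$

Compare this with a second experiment, in which $h$ is drawn in the same way but the data are generated from its truncation $2^{-B(k)}\lfloor2^{B(k)}h\rfloor$. On $[h_0,h_1]$, the rate $x$ is bounded away from zero and is a Lipschitz function of $h$. By Lemma 1(b), the joint laws of $h$ and the first $N_k$ strings in the two experiments are within total variation distance $O(B(k)2^{-B(k)})$.

In the second experiment, for large $k$, the digits $\mathrm{bit}_n(h)$ with $n\in J_k$ are independent fair bits, and they are independent of the learner's answers. Condition on those answers. The summands of $Y_k$ are then independent, lie in $[0,1]$, and have mean at least $r/2$, because $|z|+|z-r|\ge r$. Hoeffding's inequality therefore gives, in the first experiment,
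$$\Pr\big(Y_k<r/2-k^{-1/4}\big)\le e^{-2\sqrt k}+O\big(B(k)2^{-B(k)}\big).$$

These bounds are summable, so $\liminf Y_k\ge r/2$ almost surely. By Fubini's theorem and Fatou's lemma, $\liminf\mathbb E_xY_k\ge r/2$ for almost every $h\in[h_0,h_1)$. Countably many such intervals cover $(1,\infty)$. The claim follows from (1), since a maximum is at least an average. □

In Example 1 the bound is $1/2$. A learner attains this by ignoring the data and always answering $1/2$. So $B(k)$ samples give no asymptotic gain in the worst case over formulas of length $Ck$, whereas $B(C'k)$ samples, for a larger constant $C'$, make the error of ALERGIA on all these formulas tend to zero. The exceptional set of rates cannot be removed, since a learner may have one value of $x$ built in.

**Corollary 1** *Let $\mathcal M$ have a visible recurrent state and let $A$ be any learner. For almost every $x$, the following hold for data from $\mathcal M[x]$.*

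*(a) There is no computable function $N_0$ such that the expected error on each MTL formula $\varphi$ is at most $r/4$ for all $N\ge N_0(\varphi)$.*

*(b) There is no computable, non-decreasing, unbounded function $g$ such that the largest expected error on formulas of length at most $g(N)$ tends to 0.*

*Proof* Apply Theorem 4 with $N_k=B(k)$. The functions $k\mapsto\max_{|\varphi|\le Ck}N_0(\varphi)$ and $k\mapsto\min\{N:g(N)\ge Ck\}$ would be computable, and hence eventually below $B(k)$. □

Theorem 3(a) also shows that approximation algorithms for bounded time do not extend to unbounded time, even when the model is known.

**Corollary 2** *For the chain of Example 1 with $x=1$, no algorithm distinguishes the MTL formulas of probability 0 from those of probability 1.*

## 5 Conclusion

The convergence theorem of Mao et al. for timed systems extends from one temporal operator to all of MTL, with error of order $N^{-1/2}$ for each formula. For chains with a visible recurrent state, and almost every exit rate of that state, the sample size required for formulas of length $k$ is $B(\Theta(k))$. ALERGIA achieves this, and no learner does better. Among chains whose states all have different labels, the only other case is that of Proposition 1, where convergence is uniform over the whole logic.

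The lower bound uses singular intervals and the continuous semantics. We make no such claim for the pointwise semantics or for formulas without singular intervals. We also leave open whether the visible state can be replaced by the weaker assumption that the label changes infinitely often with positive probability.

## Appendix: Reading digits with MTL formulas

### Overview

We prove Theorem 3. Long stays in the visible state $q$ cut the path into independent segments. Each segment may encode a configuration of a Turing machine, and eventually consecutive segments spell out any given halting computation by chance. The gap after each configuration may be short or long. By memorylessness, these choices are independent coins of bias $2^{-h}$, even after conditioning on the computation. The machine groups the coins into trials, and the index of the first successful trial reveals $h$ to high precision.

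### The machine

Fix a deterministic one-tape Turing machine $\mathcal T$ that never moves left of its initial cell. On input $\pi$ it simulates the universal machine. If that outputs $n$, put $\nu=4^n$. For $i=1,\dots,2^{\nu n}$, the machine $\mathcal T$ then performs *trial* $i$. It first passes once through the control state $\mathit{start}_0$ or $\mathit{start}_1$, according to the *color*
$$\mathrm{col}(i)=\lfloor2^{-n}\log_2i\rfloor\bmod2 .$$
It then passes $\nu$ times through the control state $\mathit{toss}$, with other steps in between as needed. After the last trial it enters the state $\mathit{halt}$. These four states are used nowhere else, and none of them is initial.

As usual, configurations are words over an alphabet $\Gamma$ that contains the tape symbols, the pairs of a control state and a tape symbol, and a wall $\#$. After adding unused letters we may take $\Gamma=\{0,1\}^g$. The initial words for $\pi$ are $\#\,{\triangleright}\,\pi\,\sqcup^i\,\#$ with $i\ge0$, where $\triangleright$ carries the head in the initial state and $\sqcup$ is the blank.

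There is a local rule $F:\Gamma^3\to\Gamma$ such that the *successor* $w'$ of a word $w$ of length $d$ is given by
$$w'_1=w'_d=\#,\qquad w'_i=F(w_{i-1},w_i,w_{i+1})\quad(1<i<d).$$
A head that moves onto a wall disappears. Thus an initial word leads to a word containing $\mathit{halt}$ if and only if $\pi$ halts and $d$ is large enough. The sequence of control states is then independent of $d$.

### Segments and coins

Condition on reaching $q$. From then on the path alternates between *stays*, during which $a$ holds, and *pulses*, during which it fails. Their lengths are independent. Stays are exponential with rate $\mu$. Pulses have a common law, which gives positive probability to every open subinterval of $(0,\infty)$.

Let $W=g+6$, and let $s_0<s_1<\cdots$ be the times at which a stay of length at least $W$ ends. *Segment* $j$ is the truth signal of $a$ on $[s_j,s_{j+1})$, shifted to begin at 0. The segments are independent and identically distributed, and each begins with a pulse.

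**Definition 7** Segment $j$ is *regular* if $a$ holds on $[s_j+1,s_j+5)$ and on $[s_j+W,s_{j+1})$, and
$$s_{j+1}-s_j=2W+c_j+\xi_j\quad\text{with }c_j\in\{0,1\},\ \xi_j\in(0,1).$$
Its *row* $y_j$ is its restriction to $[0,W)$, its *coin* is $c_j$, and its *shape* is $(y_j,\xi_j)$. All irregular segments have the same shape $\bot$.

**Lemma 3** *Given the shapes of all segments, the coins of the regular segments are independent, and each equals 1 with probability $2^{-h}$.*

*Proof* Since segments are independent, it suffices to consider one. Condition on its row and on $a$ holding throughout $[s_j+W,s_j+2W]$. No stay of length at least $W$ can end in $(s_j,s_j+W]$, so the current stay ends at $s_{j+1}$. The state at time $s_j+2W$ is $q$, so the remaining time is exponential with rate $\mu$. Its density at $c+\xi$ is $e^{-\mu c}\cdot\mu e^{-\mu\xi}$. Given $\xi$ and regularity, the coin is therefore 1 with probability $e^{-\mu}/(1+e^{-\mu})=2^{-h}$. □

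The *cells* of a row are its pulses in $[0,1)$. A cell that begins at $e$ carries the letter whose bits are the truth values of $a$ at $e+6,\dots,e+5+g$. So each row spells a word over $\Gamma$.

Regular segments $j$ and $j+1$ are *aligned* if they have equally many cells, $[e_i,f_i)$ and $[e'_i,f'_i)$ for $i=1,\dots,d$, and
$$e_i<\xi_j+e'_i<f_i<\xi_j+f'_i<e_{i+1}.\tag{2}$$
The last inequality is omitted for $i=d$.

**Definition 8** A *tableau* for $\pi$ is a finite run of consecutive regular segments, each aligned with the next, that spell successive configurations of $\mathcal T$ from an initial word for $\pi$ to the first word containing $\mathit{halt}$.

Whether a tableau begins at segment $j$ depends only on the shapes.

**Lemma 4** *If $\pi$ does not halt, there is no tableau. If it halts, a tableau occurs almost surely, given that $q$ is reached.*

*Proof* The first claim is immediate. For the second, take $d$ large enough for the computation. In every row let $e_i=(i-1)/d$ and $f_i=e_i+1/(2d)$, and let $\xi_j=1/(4d)$ and $c_j=0$. Then (2) holds. For each bit that must be false, place a pulse of length $1/(2d)$ centered at the time where that bit is read. These pulses are disjoint and lie strictly between times 5 and $W$.

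This defines a tableau. It remains one under all sufficiently small changes of its finitely many pulse and stay lengths, so tableaux have positive probability. Disjoint runs of segments are independent, which proves the claim. □

### The formulas

**Regularity and coins.** For $c\in\{0,1\}$ put $o_c=2W+c$ and
$$\mathsf{gap}_c=\Box_{[1,5)}a\ \wedge\ \Box_{[W,o_c]}a\ \wedge\ \Diamond_{(o_c,o_c+1)}\neg a,\qquad \mathsf{reg}=\mathsf{gap}_0\vee\mathsf{gap}_1 .$$
At $s_j$, the formula $\mathsf{gap}_c$ holds exactly when segment $j$ is regular with coin $c$.

**Reading a row.** For $\gamma\in\Gamma$, let $[\gamma]$ be the conjunction over $0\le i<g$ of $\Diamond_{6+i}a$ or $\Diamond_{6+i}\neg a$, according to the bits of $\gamma$. Put
$$\mathsf X\psi=\neg a\ \mathsf U\ \big(a\wedge(a\ \mathsf U\ (\neg a\wedge\psi))\big),$$
$$\mathsf{more}=\Diamond_{[0,1]}(a\wedge\Diamond_{[0,1]}\neg a),\qquad \mathsf{all}(\psi)=\psi\wedge\Box_{[0,1)}(\mathsf{more}\to\mathsf X\psi).$$
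The formula $\mathsf X\psi$ evaluates $\psi$ at the first beginning of a pulse strictly after the present time. It contains $\psi$ only once.

In a regular segment, $a$ holds on $[1,5)$. Hence at a time in $[0,2)$, the formula $\mathsf{more}$ says that a cell of this row begins later. At the beginning of a cell, $\mathsf{all}(\psi)$ says that $\psi$ holds at the beginning of this cell and of all later cells of the row.

For $\Lambda\subseteq\Gamma$, the formula $\neg\mathsf{all}(\bigwedge_{\gamma\in\Lambda}\neg[\gamma])$ at $s_j$ says that the row contains a letter of $\Lambda$. In this way we obtain formulas $\mathsf{start}_0$, $\mathsf{start}_1$, $\mathsf{toss}$ and $\mathsf{halt}$ that test the control state. Put $\mathsf{start}=\mathsf{start}_0\vee\mathsf{start}_1$.

**Initial words.** Define formulas $\omega_z$ by recursion on the word $z$:
$$\omega_{\text{empty}}=\mathsf{all}\big((\mathsf{more}\wedge[\sqcup])\vee(\neg\mathsf{more}\wedge[\#])\big),\qquad \omega_{\gamma z}=[\gamma]\wedge\mathsf{more}\wedge\mathsf X\omega_z .$$
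Then $\mathsf{init}_\pi=\mathsf{reg}\wedge\omega_{\#\triangleright\pi}$ holds at $s_j$ exactly when segment $j$ is regular and spells an initial word for $\pi$. Its length is $O(|\pi|+1)$.

**Alignment.** Fix $c$, and let $u=\neg a$ and $v=\Diamond_{o_c}\neg a$. Define four *phases*
$$\Phi_0=u\wedge\neg v,\quad\Phi_1=u\wedge v,\quad\Phi_2=\neg u\wedge v,\quad\Phi_3=\neg u\wedge\neg v,$$
and put
$$\mathsf{align}_c=\Box_{[0,2]}\Big(\bigwedge_{i=0}^{2}\big(\Phi_i\to\Phi_i\,\mathsf U\,\Phi_{i+1}\big)\ \wedge\ \big(\Phi_3\to((\Phi_3\,\mathsf U\,\Phi_0)\vee\Box_{[0,2]}\Phi_3)\big)\Big).$$

Suppose that segments $j$ and $j+1$ are regular and $c_j=c$, and measure time from $s_j$. On $[0,5)$, the formula $u$ holds exactly on the cells of row $j$, and $v$ holds exactly on the cells of row $j+1$ shifted by $\xi_j$. The phase is $\Phi_0$ at time 0 and $\Phi_3$ throughout $[2,5)$. Hence $\mathsf{align}_c$ holds at $s_j$ exactly when all phase changes up to time 2 follow the cyclic order $0,1,2,3,0,\dots$. This is equivalent to alignment.

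If the segments are aligned, then at the beginning of cell $i$ of row $j$, the formula $\Diamond_{o_c}\mathsf X\psi$ evaluates $\psi$ at the beginning of cell $i$ of row $j+1$.

**Successors.** Put
$$\mathsf{rule}_c=\big(\neg\mathsf{more}\to\Diamond_{o_c}\mathsf X[\#]\big)\wedge\bigwedge_{\alpha,\beta,\gamma\in\Gamma}\Big(\big(\mathsf{more}\wedge\mathsf X\mathsf{more}\wedge[\alpha]\wedge\mathsf X[\beta]\wedge\mathsf X\mathsf X[\gamma]\big)\to\Diamond_{o_c}\mathsf X\mathsf X[F(\alpha,\beta,\gamma)]\Big),$$
$$\mathsf{succ}=\bigvee_{c\in\{0,1\}}\Big(\mathsf{gap}_c\wedge\Diamond_{o_c}\mathsf X(\mathsf{reg}\wedge[\#])\wedge\mathsf{align}_c\wedge\mathsf{all}(\mathsf{rule}_c)\Big).$$
By the preceding paragraphs, $\mathsf{succ}$ holds at $s_j$ exactly when segments $j$ and $j+1$ are regular and aligned, and the second word is the successor of the first.

**Moving between segments.** The formula $\mathsf{anc}=\Box_{[0,W)}a\wedge\Diamond_W\neg a$ holds exactly at the times $s_j-W$. Define
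$$\alpha\ \mathbf U\ \beta\ =\ (\mathsf{anc}\to\Diamond_W\alpha)\ \mathsf U\ (\mathsf{anc}\wedge\Diamond_W\beta).$$
Note that $s_j<s_{j+1}-W$. So at $s_j$ this formula says that $\beta$ holds at some $s_l$ with $l>j$, and that $\alpha$ holds at $s_i$ for all $j<i<l$. At time 0 it says the same with $j=-1$. It is false on paths that never reach $q$.

Finally, put
$$\begin{aligned}
\mathsf{tab}_\pi&=\mathsf{init}_\pi\wedge\mathsf{succ}\wedge(\mathsf{succ}\ \mathbf U\ \mathsf{halt}),\\
\mathsf{win}&=(\mathsf{toss}\to\mathsf{gap}_1)\ \mathbf U\ (\mathsf{start}\vee\mathsf{halt}),\\
\mathsf{out}&=\big(\neg\mathsf{halt}\wedge\neg(\mathsf{start}\wedge\mathsf{win})\big)\ \mathbf U\ (\mathsf{start}_1\wedge\mathsf{win}),\\
\chi_\pi&=\mathit{true}\ \mathbf U\ \mathsf{tab}_\pi,\\
\varphi_\pi&=\neg\mathsf{tab}_\pi\ \mathbf U\ (\mathsf{tab}_\pi\wedge\mathsf{out}).
\end{aligned}$$
Only $\mathsf{init}_\pi$ depends on $\pi$, and it occurs at most twice in each of $\chi_\pi$ and $\varphi_\pi$. This gives the length bound.

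### Proof of Theorem 3

The formula $\mathsf{tab}_\pi$ holds at $s_j$ exactly when a tableau begins at segment $j$. Part (a) therefore follows from Lemma 4.

For (b), call a trial of a tableau *successful* if all its $\nu$ segments with control state $\mathit{toss}$ have coin 1. At the first segment of a trial, $\mathsf{win}$ expresses success. Hence $\varphi_\pi$ says that a tableau exists, that the first tableau has a successful trial, and that its first successful trial has color 1.

The position of the first tableau and its control states are determined by the shapes. By Lemma 3, its trials succeed independently, each with probability $p=2^{-\nu h}$. Let $G$ be geometric on $\{1,2,\dots\}$ with success probability $p$. Then
$$P_{\mathcal M[x]}(\varphi_\pi)=r\cdot\Pr\big(G\le2^{\nu n}\text{ and }\mathrm{col}(G)=1\big).$$

The union bound gives $\Pr(Gp<2^{-n})\le2^{-n}$, and Markov's inequality gives $\Pr(Gp>2^n)\le2^{-n}$. So with probability at least $1-2^{1-n}$ we have $|\log_2G-\nu h|\le n$. In that event $\log_2G\le\nu(h+1)\le\nu n$. Since $\nu=4^n$, we also have
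$$|2^{-n}\log_2G-2^nh|\le n2^{-n}.$$
By the distance condition, the two numbers on the left have the same integer part. Thus $\mathrm{col}(G)=\mathrm{bit}_n(h)$, which proves (b). □
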